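\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Quantum gate lower bounds for convex optimization\\ with separation and evaluation oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

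\begin{abstract}
Quantum algorithms can optimize over an $n$-dimensional convex body with $\tilde O(n)$ queries, but they spend $\tilde O(n^3)$ gates on a classical cutting plane method. Counting queries cannot show that more than about $n^2$ gates are needed. We prove unconditional superquadratic lower bounds on the size of quantum circuits, at inverse polynomial accuracy, where a query is charged for the qubits it acts on. Finding a point in a convex body given by a separation oracle takes $\tilde\Omega(n^3)$ gates if the oracle may give different valid answers at different calls. This matches the operation count of classical cutting plane methods. If the oracle is one fixed unitary, the task takes $\tilde\Omega(n^{5/2})$ gates, which is more than matrix multiplication. Minimizing a convex function over a known polytope takes $\tilde\Omega(n^{9/4})$ gates, given superposition queries to an evaluation oracle that is promised to be correct only on the polytope. The same bound holds over the unit ball for an everywhere correct first-order oracle queried at classical points. The case of an unknown body with a known interior point and superposition membership queries remains open.
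\end{abstract}

\section{Introduction}

An algorithm for general convex optimization sees its input through oracles \cite{GLS88}, so it has two costs: the queries it makes and the computation it does between them. Cutting plane methods solve an $n$-dimensional problem with $\tilde O(n)$ separation queries and $\tilde O(n^3)$ arithmetic operations \cite{LSW15,JLSW20,OG26}.\footnote{A tilde hides factors polylogarithmic in $n$. Accuracies are inverse polynomial in $n$ unless a parameter $\kappa$ is displayed, and $n$ is always sufficiently large.} Their query count is optimal. Jiang, Lee, Song, and Wong conjectured that their running time is optimal as well \cite[Conjecture 1.7]{JLSW20}.

Chakrabarti, Childs, Li, and Wu \cite{CCLW20}, and independently van Apeldoorn, Gily\'en, Gribling, and de Wolf \cite{AGGW20}, showed that a quantum computer can implement a separation query with $\tilde O(1)$ membership queries. Followed by a cutting plane method, this solves convex optimization with $\tilde O(n)$ membership and evaluation queries. That bound is now known to be tight \cite{Chi26,ACF26}, while classical algorithms need $\tilde\Theta(n^2)$ membership queries \cite{LSV18,Vem26}.

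Much less is known about gates. The quantum algorithms use $\tilde O(n^3)$ of them, almost all in the cutting plane step, and \cite{CCLW20} asks whether a quantum computer can do this step faster. To our knowledge, the only quantum lower bound has been $\Omega(n^2)$, which holds because each of $\Omega(n)$ queries acts on at least $n$ qubits. In this paper we show that the computation between the queries must cost polynomially more than this.

\subsection{Convex optimization and its gate complexity}\label{sec:model}

Let $B(x,r)$ be the closed Euclidean ball of radius $r$ around $x$. A \emph{separation function} for a convex set $K\subseteq\R^n$ answers ``yes'' at each $x\in K$. At each $x\notin K$ it gives a vector $g$ that \emph{separates} $x$ from $K$, meaning that $\ip{g}{x'-x}<0$ for all $x'\in K$. In the \emph{feasibility problem} with parameter $\kappa$, the set $K\subseteq B(0,1)$ contains a ball of radius $1/\kappa$ at an unknown location, and the goal is to output a point of $K$. This is the problem that cutting plane methods solve. A \emph{first-order oracle} for a convex function returns its value and a subgradient.

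Points are represented by bit strings of some length at least $n$, and we write $X\subset\R^n$ for the finite set of representable points. Answers are rounded to bit strings by some fixed rule. Our bounds hold for every such choice, so the precision is unrestricted. A circuit consists of the following operations, and it ends by measuring a register that holds a point of $X$.
\begin{itemize}
\item A \emph{query} to a function $O$ maps $\ket{x,\xi}$ to $\ket{x,\xi\oplus O(x)}$. It costs the number of qubits in these two registers. The query is \emph{classical} if $x$ is measured, or equivalently, copied to a new register that is never used again.
\item A \emph{gate} is an arbitrary unitary on $w$ qubits, and costs $w$.
\item An \emph{addressed gate} has the form $\sum_{a\in\{0,1\}^\ell}\proj{a}\otimes V_a$. Each unitary $V_a$ acts on at most $w$ qubits, whose location may depend on $a$. It costs $w+n\ell$.
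\end{itemize}
Up to a constant factor, a lower bound on cost is thus a lower bound on the number of elementary gates plus query wires in an ordinary quantum or randomized Boolean circuit. Addressed gates extend the bounds to circuits with quantum random access to vectors, since fetching one of polynomially many stored vectors costs $\tilde O(n)$. Fetching a single number from a computed address costs about as much, so the model does not include the unit-cost word RAM.

\subsection{Contributions}

A cutting plane method works whichever valid answers it receives. Our first result shows that every quantum circuit with this property has nearly cubic size.

\begin{theorem}\label{thm:varying}
Let $n^3\le\kappa\le 2^n$. Suppose a quantum circuit solves the feasibility problem with probability at least $1/3$ whenever each query is answered by a separation function for $K$, not necessarily the same function at each query. Then it has cost $\Omega(n^3\log\kappa/\log^3 n)$.
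\end{theorem}

Cutting plane methods use $O(n^3\log\kappa)$ arithmetic operations \cite{JLSW20,OG26}. Theorem~\ref{thm:varying} therefore proves the conjecture of \cite{JLSW20}, up to powers of $\log n$, for circuits with such oracles and this range of $\kappa$. In the hard instances $K$ is a ball, and the sequence of separation functions is chosen before the circuit runs.

Many quantum algorithms need a consistent oracle, for example to uncompute a query. The next result covers them.

\begin{theorem}\label{thm:fixed}
Let $n^3\le\kappa\le 2^n$. Suppose a quantum circuit solves the feasibility problem with probability at least $1/3$, given superposition queries to any one fixed separation function for $K$. Then it has cost $\Omega(n^{5/2}\log\kappa/\log^{5/2}n)$.
\end{theorem}

The exponent of matrix multiplication is below $2.38$ \cite{CW90}, so no circuit solves convex feasibility at the cost of multiplying two $n\times n$ matrices.

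A superquadratic bound persists when an interior point is known and function values are available.

\begin{theorem}\label{thm:eval}
Consider finding, with probability at least $1/3$, a point $x\in K$ with $f(x)\le\min_K f+n^{-2}$, where $f$ is convex and $1$-Lipschitz. A quantum circuit for this task has cost $\Omega((n/\log n)^{9/4})$ in each of the following settings.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $K$ is a polytope with $2n$ facets and $B(0,n^{-3})\subseteq K\subseteq B(0,1)$. The circuit starts from an arbitrary quantum state that depends on $K$. It makes superposition queries to a fixed evaluation or first-order oracle that is correct on $K$ and may be arbitrary outside $K$.
\item The set $K$ is $B(0,1)$. The circuit makes classical queries to a fixed first-order oracle that is correct on all of $\R^n$.
\end{enumerate}
\end{theorem}

Part (a) allows unlimited preprocessing of the constraints. Part (b) concerns the design used in \cite{CCLW20,AGGW20}, in which a subgradient routine is called as a black box at classical points. No quantum replacement for the rest of such an algorithm brings its exponent below $9/4$. Table~\ref{tab:main} summarizes these results.

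\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|c|}
\hline
Problem & Oracle & Queries & Cost \\ \hline\hline
Feasibility & separation, may vary & superposition & $\tilde\Omega(n^3)$ \\ \hline
Feasibility & separation, fixed & superposition & $\tilde\Omega(n^{5/2})$ \\ \hline
Minimization over a known polytope & evaluation, correct on $K$ & superposition & $\tilde\Omega(n^{9/4})$ \\ \hline
Minimization over the unit ball & first-order & classical & $\tilde\Omega(n^{9/4})$ \\ \hline
\end{tabular}
\caption{Our lower bounds for quantum circuits. Each problem can be solved with $\tilde O(n)$ queries and $\tilde O(n^3)$ other operations.}
\label{tab:main}
\end{table}

The same proofs show that nearly quadratic quantum memory is needed for an optimal query count.

\begin{corollary}\label{cor:memory}
Suppose that, at some moment between every two consecutive queries, the whole state of an algorithm fits in $n^2/500$ qubits. Its computation is otherwise unrestricted. Then it needs $\tilde\Omega(n^2\log\kappa)$, $\tilde\Omega(n^{3/2}\log\kappa)$, and $\tilde\Omega(n^{5/4})$ queries in the settings of Theorems~\ref{thm:varying}, \ref{thm:fixed}, and \ref{thm:eval}\textup{(b)}, respectively.
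\end{corollary}

For randomized first-order algorithms with $S$ bits of memory, Menart, Nikolov, and Shamir \cite{MNS26} prove a bound of $\tilde\Omega(n^2/\sqrt S)$ queries. The last bound of Corollary~\ref{cor:memory} is stronger when $n^{3/2+\Omega(1)}\le S\le n^2/500$. It shows that the query complexity jumps by a polynomial factor near $S=n^2$, which \cite{MNS26} established for deterministic algorithms.

\subsection{Overview of techniques}

\subsubsection{One matrix-vector product}

Write $n=2d$ and $x=(y,z)\in\R^d\times\R^d$. Our instances place the solution near the subspace $z=Ay$, where $A$ is a Gaussian matrix. An algorithm can learn $A$ with about $n$ queries, and we let it. The hardness comes from having to \emph{use} $A$ many times in sequence.

Suppose a new random direction $v$ is revealed, and progress requires a query in the subspace with $y\approx v$. The algorithm must then approximate $Av$. A part of the circuit with cost well below $n^2$ touches far fewer than $n^2$ qubits, and these act as quantum advice about $A$. A trace moment argument shows that such advice yields $Av$ with probability only $2^{-\Omega(n)}$. This probability is small enough that we can sum amplitudes over all the addresses that this part of the circuit might use.

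The oracle also knows $A$, and it could leak $Av$ through superposition queries. To prevent this, it checks only $O(\log n)$ of the equations $z=Ay$ at each point, chosen by a random hash of the point. A query then behaves like a memory access with a short address.

\subsubsection{Many products in sequence}

It remains to force $k$ such products in sequence, which gives cost $\tilde\Omega(kn^2)$. For feasibility, the solution is the endpoint of a random walk $c_1,c_2,\dots$ with slowly shrinking steps. At stage $j$ the oracle returns the radial cut $y-c_j$ unless $y$ is very close to $c_j$. The rest of the walk is much longer than one step, but it is nearly orthogonal to the cut, so the cut is valid.

If the oracle may change with time, then the contributions of future steps to this inner product add up like independent random variables. This allows $\tilde\Omega(n)$ stages. A fixed oracle must infer the stage from the query point, without revealing future steps. It does so by testing the steps one at a time, and this allows $\tilde\Omega(\sqrt n)$ stages. With function values, the objective must also keep decreasing along the walk, which leaves $\tilde\Omega(n^{1/4})$ stages.

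\subsection{Open questions}

\begin{itemize}
\item Our results do not cover the full model of \cite{CCLW20}, in which an interior point is known and membership queries are made in superposition. Are $n^{2+\Omega(1)}$ gates needed there? Our instances do not seem to suffice: exact membership queries to the set $\|z-Ay\|_\infty\le\epsilon$ act as wildcard queries to the bits of $Ay$, and search with wildcards takes only $\tilde O(\sqrt n)$ queries \cite{AM14}.
\item What are the true exponents in Theorems~\ref{thm:fixed} and~\ref{thm:eval}?
\item Do similar bounds hold at inverse polynomial accuracy with unit-cost random access to single words?
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:matvec} treats one matrix-vector product, and Section~\ref{sec:chains} treats a sequence of them. The hard separation oracles are in Section~\ref{sec:sep} and the hard evaluation oracles are in Section~\ref{sec:eval}. Appendix~\ref{app:aux} collects standard estimates.

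\paragraph{Related work.}
The closest work is that of Obozov and Gasnikov \cite{OG26}, who propose lower bounds for classical feasibility with a fixed oracle in a model of real scalar operations. Their deterministic bound is $\Omega(n^2\log\kappa\cdot\min\{n,\log\kappa\})$. Their randomized bounds are $\tilde\Omega(n^{7/3}\log\kappa)$ in general and $\tilde\Omega(n^{5/2}\log\kappa)$ under an optimal query budget, once $\kappa$ exceeds an unspecified function of $n$. These give no polynomial improvement on $n^2$ at inverse polynomial accuracy. Their model has unit-cost branching and is incomparable with ours. They also hide a ball on the graph of a matrix, build its center at geometric scales, and use the fact that a short computation reads few stored values.

Our constructions draw on several other ideas. Marsden, Sharan, Sidford, and Valiant \cite{MSSV22} proved memory lower bounds by combining a random subspace constraint with Nemirovski's function \cite{Nem94}. Chen and Peng \cite{CP23} isolated the task of finding one vector in the subspace that is correlated with a random direction. The norm in Section~\ref{sec:eval} is a variant of the wall function of Bubeck, Jiang, Lee, Li, and Sidford \cite{BJLLS19}, which \cite{MNS26} combined with a subspace constraint. Garg, Kothari, Netrapalli, and Sherif \cite{GKNS21} applied the hybrid argument \cite{BBBV97} to Nemirovski's function. Cutting a computation into segments that read little data goes back at least to Hong and Kung \cite{HK81}, and our sum over addresses is a quantum analog of the reduction from data structures to asymmetric communication \cite{MNSW98}.

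\section{Matrix-vector products with quantum advice}\label{sec:matvec}

In this section we show that a short part of a circuit cannot approximate $Av$ for a new direction $v$.

\subsection{Definitions}

We take $n=2d$ with $d$ divisible by $8$. Other values of $n$ are handled by adding fewer than $16$ dummy coordinates. Throughout, $A$ is a $d\times d$ matrix of independent standard Gaussians, with rows $a_1,\dots,a_d$. The vectors $v,v_1,v_2,\dots$ are uniformly random unit vectors in $\R^d$, independent of each other and of $A$. We fix
\begin{equation}
\rho=2^{-22},\qquad \sigma=5\sqrt{\frac{\ln n}{d}},\qquad m=\lceil15\log_2n\rceil,\qquad q_0=\Big\lfloor\frac{d}{100\,m\log_2d}\Big\rfloor .
\end{equation}

\begin{definition}
A vector $\hat z\in\R^d$ \emph{predicts} $Av$ if $|\hat z_i-\ip{a_i}{v}|\le16\rho$ for at least $d/4$ indices $i$.
\end{definition}

A \emph{segment} is a run of consecutive operations of a circuit. A qubit is \emph{fresh} for a segment if it was initialized to $\ket0$ and no earlier operation acts on it.

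\begin{definition}\label{def:light}
A segment is \emph{light} if
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item it contains at most $q_0$ queries;
\item the address lengths of its gates sum to at most $d/100$; and
\item for every choice of the addresses, its operations act on at most $d^2/100$ qubits that are not fresh, counting address and query registers.
\end{enumerate}
\end{definition}

\subsection{Advice without queries}

We first consider a single measurement of an $S$-qubit state that depends arbitrarily on $A$.

\begin{lemma}\label{lem:oneway}
Fix a subspace $U\subseteq\R^d$ with $\dim U\le d/4$ and a set $J\subseteq[d]$ with $|J|\le d/8$. For $x\in X$, let $P_x\succeq0$ be operators on $S$ qubits with $\sum_xP_x\preceq\Id$, and let $\hat z_x\in\R^d$. Suppose $P_x$ and $\hat z_x$ depend only on $v$, the restriction $A|_U$, and the rows $(a_i)_{i\in J}$. Then for any density operators $\omega_A$ that depend only on $A$,
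\begin{equation}\label{eq:oneway}
\E_{A,v}\sum_{x:\ \hat z_x\text{ predicts }Av}\Tr(P_x\omega_A)\le2^{1+4S/d-d/2}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $A|_U$ and the rows in $J$, and let $A'$ consist of the remaining rows. Their projections onto $U^\perp$ are still independent standard Gaussian vectors. For $u\in\R^{[d]\setminus J}$, let $G_v(u)$ be the sum of $P_x$ over those $x$ for which $|(\hat z_x)_i-u_i|\le16\rho$ holds at $d/8$ or more indices $i\notin J$. Then $0\preceq G_v(u)\preceq\Id$. A prediction is accurate at $d/8$ or more indices outside $J$, so the left side of \eqref{eq:oneway} is at most $\E\|M\|$, where
\[
M=\E_v\,G_v(A'v).
\]

Put $p=d/4$ and $G_t=G_{v_t}(A'v_t)$ for $t\in[p]$. Since $M\succeq0$,
\begin{equation}\label{eq:moment}
\|M\|^p\le\Tr M^p=\E_{v_1,\dots,v_p}\Tr(G_1\cdots G_p).
\end{equation}
Fix $v_1,\dots,v_p$. Call $t$ \emph{new} if $v_t$ has distance more than $1/4$ from $U+\spn(v_1,\dots,v_{t-1})$, and let $\nu$ be the number of new indices.

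Suppose $t$ is new, and condition also on $A'v_1,\dots,A'v_{t-1}$. The coordinates of $A'v_t$ are then independent Gaussians with standard deviation at least $1/4$. Each falls in a given interval of length $32\rho$ with probability at most $128\rho/\sqrt{2\pi}\le2^{-16}$. By a union bound over sets of $d/8$ indices, each fixed $x$ contributes to $G_t$ with probability at most $2^d\cdot2^{-2d}$. Hence
\[
\E\big[G_t^2\mid A'v_1,\dots,A'v_{t-1}\big]\preceq\E\big[G_t\mid A'v_1,\dots,A'v_{t-1}\big]\preceq2^{-d}\,\Id .
\]
For the other indices we use $G_t^2\preceq\Id$.

The product $Y=G_1\cdots G_{t-1}$ is determined by $A'v_1,\dots,A'v_{t-1}$, and the Frobenius norm satisfies $\|YG_t\|_F^2=\Tr(G_t^2Y^\dagger Y)$. By induction, $\E\|G_1\cdots G_p\|_F^2\le2^{S-d\nu}$. The Cauchy--Schwarz inequality gives
\[
\E_{A'}|\Tr(G_1\cdots G_p)|\le2^{S/2}\big(\E_{A'}\|G_1\cdots G_p\|_F^2\big)^{1/2}\le2^{S-d\nu/2}.
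\]

Now average over $v_1,\dots,v_p$. Given the earlier vectors, $t$ fails to be new with probability at most $2^{-d/2}$, by Lemma~\ref{lem:aux}(ii). Therefore $\E\,2^{-d\nu/2}\le(2\cdot2^{-d/2})^p$. With \eqref{eq:moment}, we obtain $\E\|M\|\le(\E\|M\|^p)^{1/p}\le2^{S/p}\cdot2^{1-d/2}$.
\end{proof}

\subsection{Adding queries and random access}

Call an oracle \emph{local} if
\begin{equation}\label{eq:local}
O(x)=\Theta\big(x,\,v,\,I(x),\,(a_i)_{i\in I(x)}\big)
\end{equation}
for a fixed function $\Theta$ and lists $I(x)\in[d]^m$. We require either that $I$ is a fixed function of $x$, or that all queries are classical and $I(x)$ is a function of $x$ and $A$.

\begin{lemma}\label{lem:light}
Fix a subspace $U$ with $\dim U\le d/4$. Run a light segment with a local oracle, starting from a state that depends only on $A$. Stop just before a specified query of the segment and measure the query point $x$. Then any vector computed from $x$, $v$, and $A|_U$ predicts $Av$ with probability at most $2^{-d/4}$.
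\end{lemma}

\begin{proof}
We may assume that the starting state $\psi_A$ is pure. Let $T$ be the product of the operations before the stop, and let $\Pi$ project onto the points $x$ that lead to a prediction. We must bound $\E\|\Pi T\psi_A\|^2$.

Expand each addressed gate as the sum of the contractions $\proj{a}\otimes V_a$. Expand each query as $\sum_{I\in[d]^m}\Pi_IW_I$. Here $W_I$ is the query to the function \eqref{eq:local} with the constant list $I$, and $\Pi_I$ projects onto $\{x:I(x)=I\}$. This writes $T$ as a sum of at most
\[
2^{d/100}\,d^{\,mq_0}\le2^{d/50}
\]
contractions.

Consider one term. If the queries are classical, let each $\Pi_I$ act on the copy of the query point. It then commutes with all later operations and with $\Pi$, so deleting it can only increase the norm. If $I$ is a fixed function, then $\Pi_I$ does not depend on $A$, and we keep it. In both cases we are left with a contraction $T'$ that depends only on $v$ and on a fixed set $J$ of at most $mq_0\le d/8$ rows.

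The contraction $T'$ and the measured register involve a fixed set of $S\le d^2/100$ qubits that are not fresh. Let $P_x$ be the operator on these qubits obtained from $T'^\dagger\proj{x}\,T'$ by taking the expectation in the state $\ket0$ of the fresh qubits. Lemma~\ref{lem:oneway}, applied to the reduced state of $\psi_A$, gives $\E\|\Pi T'\psi_A\|^2\le2^{1-0.46d}$. By the triangle inequality in $L^2$,
\[
\E\|\Pi T\psi_A\|^2\le2^{0.04d}\cdot2^{1-0.46d}\le2^{-d/4}.\qedhere
\]
\end{proof}

\section{Chains of matrix-vector products}\label{sec:chains}

We now give conditions under which a problem forces $k$ products in sequence.

\subsection{The row test and chains}

Fix $2\le k\le n^2$ and a scale $\tau>0$. Row $i$ is \emph{violated} at $x=(y,z)$ if $|z_i-\ip{a_i}{y}|>\rho\tau$. Let $h\colon X\to[d]^m$ be a uniformly random function, independent of everything else. A point $x$ \emph{passes} if none of the rows listed in $h(x)$ is violated at $x$. Otherwise it \emph{fails}.

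Our random instances are determined by $A$, $h$, and $v_1,\dots,v_k$. We use them only on the event
\begin{equation}
\cE:\qquad\|A\|\le3\sqrt d\quad\text{and}\quad|\ip{v_i}{v_l}|\le\sigma\ \text{ for all }i\ne l,
\end{equation}
which has probability $1-o(1)$ by Lemma~\ref{lem:aux}. We specify oracles only on $X$, since other points cannot be queried.

\begin{definition}\label{def:chain}
A \emph{chain of length $k$} consists of the following data for each $j\in[k]$: a \emph{true oracle} $O_j^*$, a \emph{simulated oracle} $O_j$, a set $L_j\subseteq\R^d$ determined by $v_1,\dots,v_k$, and a subspace $U_j\subseteq\R^d$ of dimension at most $d/4$ determined by $v_1,\dots,v_{j-1}$. Put
\begin{align}
H_j&=\{u+t(v_j+e):\ u\in U_j,\ t\ge\tau,\ \|e\|\le2\rho\},\\
D_j&=\{(y,z)\in X:\ y\in L_j\}\ \cup\ \{(y,z)\in X:\ y\in H_j\text{ and }(y,z)\text{ passes}\}.
\end{align}
We require three properties for each $j$.
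\begin{enumerate}[label=\textup{(C\arabic*)}]
\item The answer $O_j(x)$ is a function of $x$, $v_1,\dots,v_j$, a list $I(x)\in[d]^m$, and the rows in that list. Either $I=h$, or all queries are classical and $I(x)$ is a function of $x$ and $A$.
\item For each fixed $y$, we have $\Pr[y\in L_j\mid v_1,\dots,v_j]\le n^{-8}$.
\item On $\cE$, the oracles $O_j^*$ and $O_j$ agree outside $D_j$, and every correct output lies in $D_j$.
\end{enumerate}
\end{definition}

Thus there are two ways to get past stage $j$. One is a lucky guess about future directions, which lands in $L_j$. The other is to step along $v_j$ while passing the row test.

\subsection{The lower bound for a chain}

\begin{proposition}\label{prop:chain}
Suppose a circuit is divided into fewer than $k$ segments, each of which is light or consists of one operation. Its initial state may depend on $A$. Answer the queries of the $j$th segment with the true oracle $O_j^*$ of a chain of length $k$. Then there is an instance in $\cE$ on which the output is correct with probability $O(n^{-2})$.
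\end{proposition}

\begin{proof}
The circuit makes $Q\le kd\le n^3$ queries. The \emph{simulated run} uses $O_j$ in place of $O_j^*$. A \emph{checkpoint of stage $j$} is the moment just before a query in segment $j$. We also regard the end of the circuit as a checkpoint of stage $k$. Fix a checkpoint of stage $j$, and let $x=(y,z)$ be the result of measuring the query or output register there in the simulated run. We claim that
\begin{equation}\label{eq:checkpoint}
\Pr[\cE\text{ and }x\in D_j]\le3n^{-8}.
\end{equation}

By (C1), the state at the checkpoint does not depend on $v_{j+1},\dots,v_k$. So (C2) gives $\Pr[y\in L_j]\le n^{-8}$.

If the segment has one operation, or the checkpoint is the end of the circuit, then the state does not depend on $v_j$ either. The condition $y\in H_j$ implies $\dist(v_j,U_j+\R y)\le2\rho$, which has probability at most $2^{-d/2}$ by Lemma~\ref{lem:aux}(ii). This proves \eqref{eq:checkpoint} in these cases. For a light segment, we split the remaining event in two.

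\emph{More than half of the rows are violated, but $x$ passes.} Fix $A$ and all the $v_i$, and let $F\subseteq X$ be the set of such points. Each point lies in $F$ with probability at most $2^{-m}$, independently of the others. Obtain $h'$ from $h$ by redrawing the list at each point of $F$ until that point fails. At a point that violates more than half of the rows, the new list is uniform among the failing lists, whether or not the point is in $F$. Hence $h'$ is independent of $F$.

In the simulated run with $h'$ in place of $h$, each checkpoint therefore has expected weight at most $2^{-m}$ on $F$. The oracles defined by $h$ and $h'$ agree outside $F$. By Lemma~\ref{lem:hybrid} and the triangle inequality in $L^2$,
\[
\Pr[x\in F]\le(2Q+1)^2\,2^{-m}\le n^{-8}.
\]

\emph{At most half of the rows are violated, $y\in H_j$, and $\cE$ holds.} Choose a representation $y=u+t(v_j+e)$ as in the definition of $H_j$, by a rule that depends only on $y$, $v_j$, and $U_j$. Put $\hat z=(z-Au)/t$. Then
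\[
\hat z-Av_j=(z-Ay)/t+Ae .
\]
The first term has magnitude at most $\rho$ in at least $d/2$ coordinates. The second has norm at most $6\rho\sqrt d$, so its magnitude exceeds $12\rho$ in at most $d/4$ coordinates. Thus $\hat z$ predicts $Av_j$.

Now fix $h$ and $v_1,\dots,v_{j-1}$, without conditioning on $\cE$. The state at the start of segment $j$ depends only on $A$, the oracle $O_j$ is local with $v=v_j$, and $\hat z$ is computed from $x$, $v_j$, and $A|_{U_j}$. By Lemma~\ref{lem:light}, this case has probability at most $2^{-d/4}$. This completes the proof of \eqref{eq:checkpoint}.

Finally, compare the true and simulated runs on $\cE$. By (C3), \eqref{eq:checkpoint}, and Lemma~\ref{lem:hybrid}, the true run satisfies
\[
\Pr[\cE\text{ and the output is correct}]^{1/2}\le(2Q+1)\sqrt{3n^{-8}}=O(1/n).
\]
Since $\Pr[\cE]=1-o(1)$, the proposition follows by averaging.
\end{proof}

\begin{corollary}\label{cor:chain}
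Fix a chain of length $k$. Suppose an algorithm succeeds with probability at least $1/3$ on each instance in $\cE$, for every assignment of true oracles to its queries.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If it is a circuit, whose initial state may depend on $A$, then it has cost $\Omega(kn^2/\log^2n)$.
\item If it has a fixed initial state and obeys the memory bound of Corollary~\ref{cor:memory}, then it makes $\Omega(kn/\log^2n)$ queries.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $w_0=d^2/100$. Give each operation a weight equal to its cost, and add $w_0/q_0=O(n\log^2n)$ for each query. A query costs at least $n$, so the total weight is $O(\log^2n)$ times the cost. Every segment of weight at most $w_0$ is light.

Divide the circuit greedily: begin a segment with the next operation, and extend it as long as its weight stays at most $w_0$. Each segment is light or has one operation, and any two consecutive segments have combined weight more than $w_0$. By Proposition~\ref{prop:chain} there are at least $k$ segments. The total weight is thus at least $(k-1)w_0/2$.

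(ii) Implement each step of the algorithm as a unitary on its current qubits and new ancillas, and never touch a discarded qubit again. Cut the circuit at moments of small memory, once every $q_0$ queries. Each segment is light, so the number of queries exceeds $(k-1)q_0$.
\end{proof}

\section{Separation oracles}\label{sec:sep}

In this section we prove Theorems~\ref{thm:varying} and~\ref{thm:fixed}.

\subsection{The hidden ball}

Both proofs use the same set $K$, with different values of a parameter $\gamma\in[1/d,1/2]$. Let
\begin{equation}
\lambda=1-\gamma,\qquad c_j=\sum_{i=1}^j\lambda^iv_i,\qquad U_j=\R c_{j-1},\qquad\tau=\lambda^k,
\end{equation}
where $c_0=0$. Define
\begin{equation}
K=B\big((c_k,Ac_k),\,r\big),\qquad r=\frac{\rho\tau}{4\sqrt d}.
\end{equation}
We have $\|c_k\|\le1/\gamma\le d$, so on $\cE$ the set $K$ lies in $B(0,R)$ with $R=5d^{3/2}$. Let $k$ be the largest integer for which $R/r=20d^2/(\rho\lambda^k)\le\kappa$. Dividing all lengths by $R$ gives an instance of the feasibility problem. Since $n^3\le\kappa\le2^n$,
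\begin{equation}\label{eq:k}
k=\Theta(\gamma^{-1}\log\kappa)\quad\text{and}\quad k\le n^2 .
\end{equation}
Because $c_j=c_{j-1}+\lambda^jv_j$, we also have
\begin{equation}\label{eq:far}
y\notin H_j\quad\Longrightarrow\quad\|y-c_j\|>\rho\lambda^j .
\end{equation}

If $x$ fails, let $i$ be the first violated row in $h(x)$. The \emph{row cut} at $x$ is $\pm(-a_i,e_i)$, where $e_i$ is the $i$th standard basis vector and the sign is that of $z_i-\ip{a_i}{y}$.

\begin{lemma}\label{lem:cuts}
On $\cE$, the row cut separates every failing point from $K$. Moreover, $(y-c_j,0)$ separates $(y,z)$ from $K$ whenever
\begin{equation}\label{eq:radial}
\|y-c_j\|>\rho\lambda^j\quad\text{and}\quad\ip{y-c_j}{c_k-c_j}\le\tfrac12\rho\lambda^j\|y-c_j\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $(y',z')\in K$. Since $\|(-a_i,e_i)\|\le4\sqrt d$, we have $|z_i'-\ip{a_i}{y'}|\le4\sqrt d\,r=\rho\tau$. This proves the first claim. For the second, $\|y'-c_k\|\le r\le\rho\lambda^j/2$, so
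\[
\ip{y-c_j}{y'-y}\le\rho\lambda^j\|y-c_j\|-\|y-c_j\|^2<0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:varying}}

Take $\gamma=64\ln n/(\rho^2d)$. Let $O_j(x)$ be the row cut if $x$ fails, and $(y-c_j,0)$ if $x$ passes. This satisfies (C1) with $I=h$.

Let $O_j^*(x)=O_j(x)$ whenever this vector separates $x$ from $K$. At all other points, let $O_j^*$ answer ``yes'' if $x\in K$, and $x-(c_k,Ac_k)$ otherwise. Then each $O_j^*$ is a separation function for $K$.

Let $L_j$ be the set of $y$ that violate the second inequality in \eqref{eq:radial}. Fix $v_1,\dots,v_j$ and a unit vector $u$. Since $\sum_{i>j}\lambda^{2i}\le\lambda^{2j}/\gamma$, Lemma~\ref{lem:aux}(i) gives
\[
\Pr\Big[\sum_{i=j+1}^k\lambda^i\ip{u}{v_i}>\tfrac12\rho\lambda^j\Big]\le\exp(-\rho^2\gamma d/8)=n^{-8}.
\]
This is (C2).

For (C3), let $x\notin D_j$. Either $x$ fails, or $y\notin H_j\cup L_j$, in which case \eqref{eq:radial} holds by \eqref{eq:far}. By Lemma~\ref{lem:cuts}, $O_j(x)$ separates $x$ from $K$. Hence $O_j^*(x)=O_j(x)$ and $x\notin K$.

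We have a chain of length $k=\Theta(n\log\kappa/\log n)$, and Corollary~\ref{cor:chain}(i) proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Take $\gamma=2\sigma/\rho$. For $1\le l\le j$, call the index $l$ \emph{$j$-safe} for $y$ if
\begin{equation}
\|y-c_l\|>\rho\lambda^l\quad\text{and}\quad\ip{v_i}{y-c_l}\le\sigma\|y-c_l\|\ \text{ for all }l<i\le j .
\end{equation}
If $x$ fails, let $O_j(x)$ be the row cut. If $x$ passes, let $O_j(x)=(y-c_l,0)$ for the least $j$-safe index $l$, and let $O_j(x)=\bot$ if there is none. This satisfies (C1) with $I=h$.

If $l$ is $k$-safe, then
\[
\ip{y-c_l}{c_k-c_l}\le\sigma\|y-c_l\|\sum_{i>l}\lambda^i\le\tfrac12\rho\lambda^l\|y-c_l\| .
\]
So by Lemma~\ref{lem:cuts}, every answer of $O_k$ other than $\bot$ separates the query point from $K$. Obtain $O^*$ from $O_k$ by replacing $\bot$ with ``yes'' on $K$ and with $x-(c_k,Ac_k)$ elsewhere. This is a separation function for $K$. We take $O_j^*=O^*$ for every $j$, so the true oracle is fixed.

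Let $L_j$ be the set of $y$ such that $\ip{v_i}{y-c_l}>\sigma\|y-c_l\|$ for some $l\le j<i\le k$. Given $v_1,\dots,v_j$, a fixed $y$ lies in $L_j$ with probability at most $k^2n^{-12}\le n^{-8}$, by Lemma~\ref{lem:aux}(i). This is (C2).

For (C3), let $x\notin D_j$. If $x$ fails, both oracles return the row cut. Otherwise $y\notin H_j\cup L_j$. By \eqref{eq:far}, the index $j$ is $j$-safe. Since $y\notin L_j$, an index $l\le j$ is $j$-safe if and only if it is $k$-safe. The least $j$-safe index is therefore the least $k$-safe index. In both cases $O^*(x)=O_j(x)$ is a separating vector, so $x\notin K$.

We have a chain of length $k=\Theta(\sqrt{n/\log n}\,\log\kappa)$, and Corollary~\ref{cor:chain}(i) proves the theorem. \qed

\section{Evaluation oracles}\label{sec:eval}

In this section we prove Theorem~\ref{thm:eval} and Corollary~\ref{cor:memory}.

\subsection{The objective function}

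Set
\begin{equation}
k=\big\lfloor\sqrt{\rho/(12\sigma)}\big\rfloor=\Theta\big((n/\log n)^{1/4}\big),\qquad\tau=\tfrac12,\qquad U_j=\spn(v_1,\dots,v_{j-1}).
\end{equation}
For $j\in[k]$, define a norm on $\R^d$ by
\begin{align}
N_j(y)&=\max\big\{\ip{g}{y}:\ \|g\|\le1,\ |\ip{g}{v_i}|\le\sigma\text{ for all }i\le j\big\}\label{eq:dual}\\
&=\min_{t\in\R^j}\Big(\Big\|y-\sum_{i\le j}t_iv_i\Big\|+\sigma\|t\|_1\Big).\label{eq:primal}
\end{align}
The two expressions agree by the minimax theorem, applied to $\ip{g}{y-\sum_it_iv_i}+\sigma\|t\|_1$ with $\|g\|\le1$. In this norm, movement along $v_1,\dots,v_j$ is cheap. Taking $g=\sigma y/\|y\|$ shows that $N_j(y)\ge\sigma\|y\|$. Let $g_j(y)$ be the maximizer in \eqref{eq:dual} of least Euclidean norm. It is a subgradient of $N_j$ at $y$.

Define the convex, $(1+4k/\rho)$-Lipschitz function
\begin{equation}\label{eq:phi}
\phi_j(y)=\max\Big\{\big(1+\tfrac{4k}{\rho}\big)N_j(y)-4k,\ \ -\ip{v_1}{y}-1,\ \ \dots,\ \ -\ip{v_j}{y}-j\Big\}.
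\end{equation}
Let $\Phi_j(y)$ consist of $\phi_j(y)$ and the subgradient of the first term that attains the maximum, where we use $g_j(y)$ for $N_j$.

The point $y^*=3k(v_1+\dots+v_k)$ has $\|y^*\|\le3k^2\le\sqrt d$. By \eqref{eq:primal}, $N_k(y^*)\le3k^2\sigma\le\rho/4$. On $\cE$ we also have $\ip{v_i}{y^*}\ge3k(1-k\sigma)\ge2k$ for every $i$. Hence
\begin{equation}\label{eq:opt}
\phi_k(y^*)\le-2k .
\end{equation}

Let $L_j$ be the set of $y$ such that $|\ip{v_i}{g_j(y)}|>\sigma$ or $|\ip{v_i}{y}|>\sigma\|y\|$ for some $j<i\le k$. The vector $g_j(y)$ is determined by $y$ and $v_1,\dots,v_j$. So Lemma~\ref{lem:aux}(i) bounds the probability in (C2) by $2kn^{-12}\le n^{-8}$.

The next lemma shows that, apart from a lucky guess, a point can see past stage $j$ only by stepping along $v_j$.

\begin{lemma}\label{lem:wall}
Suppose $\cE$ holds and $y\notin L_j$. If $\Phi_j(y)\ne\Phi_k(y)$ or $\phi_k(y)\le-k-1$, then $y\in H_j$ and $\phi_j(y)\le\phi_k(y)<0$.
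\end{lemma}

\begin{proof}
Since $y\notin L_j$, the vector $g_j(y)$ is feasible for the program \eqref{eq:dual} that defines $N_k(y)$. That program has more constraints than the one for $N_j(y)$. Hence $N_k(y)=N_j(y)=:N$ and $g_k(y)=g_j(y)$. In particular $\phi_j(y)\le\phi_k(y)$.

If $\Phi_j(y)\ne\Phi_k(y)$, then $\phi_k(y)=-\ip{v_i}{y}-i$ for some $i>j$, and $|\ip{v_i}{y}|\le\sigma\|y\|\le N$. So under either hypothesis,
\[
\phi_j(y)\le\phi_k(y)\le N-j-1 .
\]
The first term of \eqref{eq:phi} now gives $(1+4k/\rho)N-4k\le N$, that is, $N\le\rho$. Thus $\phi_k(y)<0$. The last term of \eqref{eq:phi} gives $\ip{v_j}{y}\ge1-\rho$.

By \eqref{eq:primal}, we can write $y=e'+\sum_{i\le j}t_iv_i$ with $\|e'\|+\sigma\|t\|_1\le\rho$. On $\cE$,
\[
|\ip{v_j}{y}-t_j|\le\|e'\|+\sigma\|t\|_1\le\rho,
\]
so $t_j\ge1-2\rho\ge\tau$. Then $y=\sum_{i<j}t_iv_i+t_j(v_j+e'/t_j)$ with $\|e'/t_j\|\le2\rho$, which shows that $y\in H_j$.
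\end{proof}

\subsection{Proof of Theorem~\ref{thm:eval}}

In both parts we construct a $G$-Lipschitz objective on a subset of $B(0,R)$, with $GR=O(n^{7/4})$. An output is correct if it is feasible and within $1$ of the minimum. After dividing lengths by $R$ and values by $GR$, accuracy $n^{-2}$ implies correctness. We take $O_j^*=O_k$ for every $j$, so the true oracle is fixed. By Corollary~\ref{cor:chain}(i), it suffices to verify (C1) and (C3).

\paragraph{Part (a).}
Let $f(y,z)=\phi_k(y)$ and
\[
K=\big\{(y,z):\ \|y\|_\infty\le\sqrt d,\ \ \|z-Ay\|_\infty\le\rho/2\big\}.
\]
This polytope has $2n$ facets. It depends only on $A$, and hence so does the initial state. On $\cE$ we have $B(0,\rho/(8\sqrt d))\subseteq K\subseteq B(0,5d^{3/2})$. The ratio of these radii is at most $n^3$, and $GR=O(kd^{3/2})$.

Let $O_j(x)$ be $\Phi_j(y)$, with zeros in the $z$-coordinates of the subgradient, if $x$ passes. Let it be zero if $x$ fails. This satisfies (C1) with $I=h$. Every point of $K\cap X$ passes, so $O_k$ is correct on $K$. For an evaluation oracle, omit the subgradient.

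If $O_j(x)\ne O_k(x)$, then $x$ passes and $\Phi_j(y)\ne\Phi_k(y)$. If $x$ is a correct output, then it passes, and $\phi_k(y)\le-2k+1\le-k-1$ by \eqref{eq:opt}, since $(y^*,Ay^*)\in K$. In both cases Lemma~\ref{lem:wall} gives $y\in L_j\cup H_j$, so $x\in D_j$. This is (C3).

\paragraph{Part (b).}
Define
\[
f_j(y,z)=\max\Big\{\phi_j(y),\ \tfrac{4k}{\rho}\|z-Ay\|_\infty-2k\Big\},
\]
and minimize $f=f_k$ over $B(0,4d)$. On $\cE$ this ball contains $(y^*,Ay^*)$, so the minimum is at most $-2k$. Also $G=O(k\sqrt d)$, so $GR=O(kd^{3/2})$.

Let $i(x)$ be the first index that maximizes $|z_i-\ip{a_i}{y}|$. The oracle $O_j$ returns $f_j(x)$ and a subgradient. It takes the subgradient from row $i(x)$ if the second term is strictly larger, and from $\Phi_j(y)$ otherwise. The queries are classical, so (C1) holds with $I(x)=(i(x),\dots,i(x))$. The oracle $O_k$ is correct everywhere.

Let $x\notin D_j$. If $\Phi_j(y)=\Phi_k(y)$, then $O_j(x)=O_k(x)$. Otherwise Lemma~\ref{lem:wall} gives $y\in H_j$, so $x$ fails and $\|z-Ay\|_\infty>\rho/2$. The second term of $f_j$ is then positive, while $\phi_j(y)\le\phi_k(y)<0$. So again $O_j(x)=O_k(x)$.

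A correct output has $f(x)\le-2k+1$. Then $\|z-Ay\|_\infty\le\rho/(4k)$, so $x$ passes, and $\phi_k(y)\le-k-1$. By Lemma~\ref{lem:wall}, $x\in D_j$. This is (C3). \qed

\subsection{Proof of Corollary~\ref{cor:memory}}

Apply Corollary~\ref{cor:chain}(ii) to the chains constructed for Theorems~\ref{thm:varying}, \ref{thm:fixed}, and \ref{thm:eval}(b). Their lengths are $\tilde\Omega(n\log\kappa)$, $\tilde\Omega(\sqrt n\log\kappa)$, and $\tilde\Omega(n^{1/4})$. \qed

\appendix
\section{Auxiliary lemmas}\label{app:aux}

\subsection{Random vectors and matrices}

\begin{lemma}\label{lem:aux}
With the notation of Section~\ref{sec:matvec}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\|u\|\le1$ and $s>0$, and let $b$ be a nonzero vector of coefficients. Then
\[
\Pr\Big[\sum_ib_i\ip{u}{v_i}>s\Big]\le\exp\Big(-\frac{ds^2}{2\|b\|^2}\Big).
\]
In particular, $\Pr[|\ip{u}{v}|>\sigma]\le n^{-12}$.
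\item If $V\subseteq\R^d$ is a subspace of dimension at most $d/2$, then $\Pr[\dist(v,V)\le1/4]\le2^{-d/2}$.
\item $\Pr[\|A\|>3\sqrt d]\le e^{-d/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The odd moments of $\ip{u}{v}$ vanish, and
\[
\E\ip{u}{v}^{2p}=\frac{(2p-1)!!\,\|u\|^{2p}}{d(d+2)\cdots(d+2p-2)}\le\frac{(2p-1)!!}{d^p}.
\]
So $\E\,e^{t\ip{u}{v}}\le e^{t^2/(2d)}$, and the Chernoff bound applies. The special case follows from $2e^{-d\sigma^2/2}=2n^{-25/2}$.

(ii) We may assume $\dim V=d/2$. Then $\dist(v,V)^2$ is distributed as $Y/(Y+Z)$, where $Y$ and $Z$ are independent chi-squared variables with $d/2$ degrees of freedom. The probability in question is
\[
\Pr[Z\ge15Y]\le\E\,e^{(Z-15Y)/4}=\big(\tfrac12\cdot\tfrac{17}{2}\big)^{-d/4}\le2^{-d/2}.
\]

(iii) Take $t=\sqrt d$ in the bound $\Pr[\|A\|>2\sqrt d+t]\le e^{-t^2/2}$ of \cite[Theorem II.13]{DS01}.
\end{proof}

\subsection{The hybrid argument}

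\begin{lemma}[\cite{BBBV97}]\label{lem:hybrid}
Run a circuit twice from the same pure state. Suppose the functions that answer the $t$th query in the two runs agree outside a set $F_t\subseteq X$. Let $\psi_t$ be the state just before that query in the first run, and let $\Pi_t$ project its query point onto $F_t$. Then at any moment by which $s$ queries have been made, the two states are at distance at most $2\sum_{t\le s}\|\Pi_t\psi_t\|$.
\end{lemma}

\begin{proof}
Let $W_t$ and $W_t'$ be the two versions of the $t$th query, including the copy operation if the query is classical. They agree on the range of $\Id-\Pi_t$, so $\|(W_t-W_t')\psi_t\|\le2\|\Pi_t\psi_t\|$. If $\psi_t'$ is the corresponding state of the second run, then
\[
\|W_t\psi_t-W_t'\psi_t'\|\le2\|\Pi_t\psi_t\|+\|\psi_t-\psi_t'\| .
\]
All other operations preserve the distance, and the lemma follows by induction.
\end{proof}

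\end{document}
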